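# A short proof of the minimax theorem for functions with paraconvex level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repovš and Semenov proved the minimax equality for a function on the product of two AR compacta in a Banach space, assuming that its nonempty sublevel sets in one variable and superlevel sets in the other are compact and α-paraconvex. Here the right upper limits of α are less than 1 on $[0,\infty)$. We give a short proof which invokes no selection theorem and needs only finite partitions of unity, the ratio test and Schauder's fixed point theorem. The argument also shows that the AR assumption is redundant, and that only one factor need be compact if the level sets are closed in the ambient space.

*Keywords:* Minimax theorem; Paraconvexity; Partition of unity; Fixed point; Banach space

## 0. Introduction

For a real function $f$ on a product $X\times Y$, the quantities

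$$b=\sup_{x\in X}\inf_{y\in Y}f(x,y),\qquad a=\inf_{y\in Y}\sup_{x\in X}f(x,y)$$

always satisfy $b\le a$. Equality was established by von Neumann [9] for bilinear functions on simplices. The work of Fan [2] and Sion [14] extended it to compact convex $X$ and $Y$ and to functions for which all the level sets

$$\{y\in Y: f(x,y)\le c\},\qquad \{x\in X: f(x,y)\ge c\}\tag{0.1}$$

are closed and convex. Many later versions replace convexity by connectedness of finite intersections of level sets (see, e.g., [3]).

Repovš and Semenov [10] found a version in which such intersections may be disconnected: the sets (0.1) need only be *paraconvex* (Theorem 1.2 below). Their proof is the only one known to us. They show that paraconvexity survives, with a larger α, under closures of increasing unions and under Cartesian products. They then build a lower semicontinuous multivalued self-mapping of $X\times Y$, apply Semenov's selection theorem [13], and take a fixed point of the selection.

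Most of the difficulty lies in that selection theorem, which extends a theorem of Michael [8]. The standard proof of such results is a double limiting process: each improvement of an approximate selection calls on a convex-valued selection theorem such as that of [7], which is itself proved by successive approximation (see [11, Section 4] and [5]).

The present note replaces all of this by a single induction, based on three observations.

* For fixed $y$, the inequality $f(x,y)<d$ is an open condition on $x$. An approximate response to $x$ can therefore be improved by one finite average of points satisfying this inequality. No inner limit and no selection theorem are needed.
* Finitely many points with $f(x,y)<d$ lie in one sublevel set of level $c<d$. The hypothesis applies to that set as it stands, so no lemma on unions is needed and α never changes.
* The two variables can be treated separately and the resulting maps composed, so no lemma on products is needed.

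The ingredients have known sources. Shrinking the error by the factor α is the idea of Michael [8] and, for nonconstant α, of Semenov [13]. Averaging over a finite partition of unity is Browder's device [1] for convex-valued mappings with open fibers. The passage from coincidence points to minimax is classical in the convex case [1,4]. The use of two levels and of strict level sets comes from [10], where openness of the fibers is noted but serves only to verify lower semicontinuity. Our contribution is the shorter argument obtained by using this openness inside the iteration, together with the extension in Section 4.

## 1. Preliminaries

We write $D(z,r)$ for the open ball with center $z$ and radius $r$. Throughout, $\alpha:(0,\infty)\to(0,1)$ is a fixed function satisfying the standing assumption of [10]:

$$\limsup_{r\to s+}\alpha(r)<1\qquad\text{for every } s\ge 0.\tag{1.1}$$

**Definition 1.1.** For a nonempty closed subset $P$ of a Banach space, let $\alpha_P(r)$ be the supremum of $\operatorname{dist}(q,P)/r$ over all open balls $D$ of radius $r$ and all $q\in\operatorname{conv}(P\cap D)$. The set $P$ is *α-paraconvex* if $\alpha_P(r)<\alpha(r)$ for all $r>0$.

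We use only the following immediate consequence, which also holds vacuously for $P=\emptyset$:

$$q\in\operatorname{conv}\bigl(P\cap D(z,r)\bigr)\ \Longrightarrow\ \operatorname{dist}(q,P)<\alpha(r)\,r\qquad\text{for all } z \text{ and all } r>0.\tag{P}$$

**Theorem 1.2** (Repovš and Semenov [10, Theorem 1.4]). *Let α satisfy (1.1), let $X$ and $Y$ be AR compacta in a Banach space, and let $f:X\times Y\to\mathbb R$. Suppose that for all $x\in X$, $y\in Y$ and $c\in\mathbb R$, each of the two sets (0.1) is either empty or compact and α-paraconvex. Then*

$$\max_{x\in X}\min_{y\in Y}f(x,y)=\min_{y\in Y}\max_{x\in X}f(x,y).$$

The alternative "empty" is implicit in [10], since sufficiently low sublevel sets are always empty. Closedness of the sets (0.1) makes $f$ upper semicontinuous in $x$ and lower semicontinuous in $y$. Hence $\min_y f$ is upper semicontinuous, $\max_x f$ is lower semicontinuous, and all four extrema are attained.

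We quote two classical facts about Banach spaces. The closed convex hull of a compact set is compact (Mazur [6]). Every continuous self-map of a nonempty compact convex set has a fixed point (Schauder [12]). An AR compactum is a retract of its closed convex hull, so it too has the fixed point property.

## 2. One lemma

**Lemma 2.1.** *Let $T$ be a nonempty compact metric space, $Y$ a subset of a Banach space $E$, $h:T\times Y\to\mathbb R$ a function, and $d\in\mathbb R$. Suppose that:*

(a) *$h(\cdot,y)$ is upper semicontinuous for each $y\in Y$;*

(b) *each set $\{y\in Y: h(t,y)\le c\}$, where $t\in T$ and $c\in\mathbb R$, is closed in $E$ and satisfies* (P);

(c) *for each $t\in T$ there is $y\in Y$ with $h(t,y)<d$.*

*Then there is a continuous map $u:T\to Y$ with $h(t,u(t))\le d$ for all $t\in T$.*

**Proof.** We construct continuous maps $u_n:T\to E$ and radii $r_n>0$ such that the sets

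$$U_n(y)=\{t\in T:\ h(t,y)<d,\ \ \|y-u_n(t)\|<r_n\},\qquad y\in Y,$$

cover $T$. These sets are open by (a).

By (a), (c) and compactness, finitely many of the sets $\{t:h(t,y)<d\}$ cover $T$, so we may start with $u_0=0$ and a sufficiently large $r_0$. Put $r_{n+1}=\alpha(r_n)r_n$. The radii decrease strictly to some $s\ge0$, so (1.1) gives $\limsup r_{n+1}/r_n<1$. Thus $\sum r_n<\infty$.

Given $u_n$, choose a finite subcover $U_n(y_1),\dots,U_n(y_m)$ and a continuous partition of unity $\lambda_1,\dots,\lambda_m$ subordinate to it. Define

$$u_{n+1}(t)=\sum_{i=1}^m\lambda_i(t)\,y_i .$$

Fix $t$, and let $c$ be the largest of the numbers $h(t,y_i)$ with $\lambda_i(t)>0$. Then $c<d$, and every $y_i$ with $\lambda_i(t)>0$ lies both in $P=\{y\in Y:h(t,y)\le c\}$ and in $D(u_n(t),r_n)$. Convexity of the ball and property (P) give, respectively,

$$\|u_{n+1}(t)-u_n(t)\|<r_n,\qquad \operatorname{dist}(u_{n+1}(t),P)<r_{n+1}.$$

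The second inequality shows that $t\in U_{n+1}(y)$ for some $y\in P$, which completes the induction.

By the first inequality, $u_n$ converges uniformly to a continuous map $u$. For each $t$ and $n$, the point $u_n(t)$ is within $r_n$ of the closed set $\{y\in Y:h(t,y)\le d\}$. Hence $u(t)$ belongs to this set. □

## 3. Proof of Theorem 1.2

Let $a$ and $b$ be as in the Introduction, and let $\varepsilon>0$. For every $x$ there is $y$ with $f(x,y)<b+\varepsilon$, and for every $y$ there is $x$ with $f(x,y)>a-\varepsilon$. Apply Lemma 2.1 to $f$, and then to $-f$ with the variables interchanged. This gives continuous maps $u:X\to Y$ and $v:Y\to X$ such that

$$f(x,u(x))\le b+\varepsilon\quad(x\in X),\qquad f(v(y),y)\ge a-\varepsilon\quad(y\in Y).$$

Let $x$ be a fixed point of $v\circ u:X\to X$, and put $y=u(x)$. Then $x=v(y)$, so

$$a-\varepsilon\le f(x,y)\le b+\varepsilon .$$

Since $\varepsilon$ is arbitrary and $b\le a$, we obtain $a=b$. □

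## 4. A generalization

The AR assumption was used only to find a fixed point. It can be dropped by working on a convex hull, and compactness of one factor then becomes unnecessary as well.

**Theorem 4.1.** *Let α satisfy (1.1), let $X$ and $Y$ be nonempty subsets of Banach spaces with $Y$ compact, and let $f:X\times Y\to\mathbb R$. Suppose that all the sets (0.1) are closed in the respective Banach spaces and satisfy* (P). *Then*

$$\sup_{x\in X}\min_{y\in Y}f(x,y)=\min_{y\in Y}\sup_{x\in X}f(x,y),$$

*where the value $+\infty$ is allowed.*

**Proof.** The minima exist by lower semicontinuity. We may assume that $b<\infty$, and it suffices to prove $c\le d$ for all real numbers $c<a$ and $d>b$.

As in Section 3, Lemma 2.1 gives a continuous map $v:Y\to X$ with $f(v(y),y)\ge c$ for all $y\in Y$. Let $K$ be the closed convex hull of $v(Y)$, which is compact. Define $h:K\times Y\to\mathbb R$ by

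$$h(t,y)=\begin{cases}\max\{f(t,y),\,d-1\}, & t\in K\cap X,\\ d-1, & t\in K\setminus X.\end{cases}$$

We check the hypotheses of Lemma 2.1.

(a) The set $\{t:h(t,y)\ge s\}$ equals $K$ if $s\le d-1$, and equals $K\cap\{x\in X:f(x,y)\ge s\}$ otherwise. In both cases it is closed.

(b) A sublevel set of $h(t,\cdot)$ is empty, a sublevel set of $f(t,\cdot)$, or all of $Y$. The compact set $Y$ also satisfies (P). Indeed, fix $x_0\in X$. A point $q\in\operatorname{conv}(Y\cap D(z,r))$ is a convex combination of finitely many points of $Y\cap D(z,r)$, and these all lie in one sublevel set $P$ of $f(x_0,\cdot)$. Hence $\operatorname{dist}(q,Y)\le\operatorname{dist}(q,P)<\alpha(r)r$.

(c) This holds because $d>b$.

The lemma yields a continuous map $u:K\to Y$ with $f(x,u(x))\le d$ for all $x\in K\cap X$. By Schauder's theorem, $v\circ u:K\to K$ has a fixed point $x$. This point lies in $v(Y)\subset X$, and for $y=u(x)$ we get $c\le f(x,y)\le d$. □
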